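\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\var}{\textsf{var}}
\newcommand{\MIRs}{\textsf{MIRs}}
\newcommand{\CMCRs}{\textsf{CMCRs}}

\begin{document}
\title{Duality and Cautiousness for Relations on Variable Occurrences:\\
A Correction and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Duality and Cautiousness for Relations on Variable Occurrences}
\institute{}
\maketitle

\begin{abstract}
We revisit Salhi's framework of Minimal Inconsistency Relations (MIRs) and
Maximal Consistency Relations (MCRs) for propositional bases. Its central
theorem, a hitting set duality between MIRs and MCRs, is false as stated: one
base with four formulas refutes both of its equivalences. We show that a change
of quantifier gives an exact duality for all bases, with a proof of a few lines
that also yields the two valid implications of the original statement. We then
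give a simpler proof, at full strength, of Salhi's theorem that the first
MCR-based inference relation is included in Priest's logic $LP_m$. This proof
needs one immediate induction and makes no use of polarities. The same argument
proves the corresponding inclusion for the occurrence-based semantics when the
conclusion contains only variables of the base, a restriction that cannot be
dropped.
\end{abstract}

\section{Introduction}

An inconsistent propositional base classically entails every formula, so that
using it requires a way of locating its conflicts or of reasoning in their
presence. Syntactic methods usually rely on its minimal inconsistent subsets and
its maximal consistent subsets~\cite{Rescher70}, two families that determine
each other through minimal hitting sets~\cite{Reiter87,BaileyS05}. Semantic
methods, such as Priest's minimally inconsistent logic of paradox
$LP_m$~\cite{Priest91}, allow some variables to be both true and false.

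Salhi~\cite{Salhi24} recently proposed to work with variable occurrences in
place of whole formulas. A conflict is then a minimal way of identifying
occurrences that produces inconsistency (an MIR), and a repair is a maximal way
of identifying them that does not (an MCR). His work connects these notions with
both traditions: Theorem~3 of~\cite{Salhi24} states a hitting set duality, and
Theorems~4 and~5 compare the resulting inference relations with $LP_m$. Our aim
is to obtain simpler proofs of these results. We know of no other proofs of
them, and of no earlier correction. All numbering refers to the extended version
of~\cite{Salhi24}.

We first consider the duality, which we regard as the main theorem of that
paper. \emph{It cannot be proved at full strength, because the ``if'' direction
of each of its two properties is false} (Example~\ref{ex:counter}). We prove a
corrected equivalence, valid for every base, which includes both ``only if''
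directions (Theorem~\ref{th:dual}). The correction consists in testing a
relation against every relevant minimal hitting set, where the original
statement tests it against only one.

We then prove Theorem~4 of~\cite{Salhi24}, the inclusion of MCR-based inference
in $LP_m$, at full strength (Theorem~\ref{th:lpm}). We keep Salhi's plan of
turning a minimal $LP_m$ model into an MCR. His construction separates positive
from negative occurrences, and rests on a monotonicity property proved by
induction and on four replacement properties proved by mutual induction
\cite[Propositions~8 and~9]{Salhi24}. We replace all of these by a single
identity that is read off the definition of $LP_m$. The idea behind this
identity is old~\cite{Lewis82,Humberstone14}. The simplification comes from
observing that \emph{any} satisfying choice of values within a minimal model
gives an MCR, so that no particular choice has to be constructed.

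Finally, the same argument proves Theorem~5 of~\cite{Salhi24} for conclusions
whose variables occur in the base (Theorem~\ref{th:occ}). Without this
assumption, that statement is false as well. Our proofs use no result
from~\cite{Salhi24} or from elsewhere.

\section{Preliminaries}

Formulas are built from propositional variables with $\wedge$ and $\neg$, the
other connectives being abbreviations. The symbols $\models$ and $\vdash$ stand
for classical satisfaction and entailment. A \emph{propositional base} (PB) is a
finite set of formulas. When $X$ is a formula or a PB, $\var(X)$ is its set of
variables, $Occ(X)$ its set of variable occurrences, and $Occ(p,X)$ the set of
occurrences of $p$ in $X$. The variable of an occurrence $o$ is $\var(o)$.
Distinct members of a PB have disjoint sets of occurrences.

An \emph{o-interpretation} of $X$ is a function $\mu:Occ(X)\to\{0,1\}$. We write
$\mu(\phi)$ for the classical value of $\phi$ when each occurrence $o$ receives
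the value $\mu(o)$. We call $\mu$ an \emph{o-model} of a formula $\phi$ if
$\mu(\phi)=1$, and of a PB if this holds for each of its members.

Fix a PB $K$, and let $\sim_c^K$ be the set of pairs of occurrences in $K$ that
have the same variable. A \emph{compliant relation} is an equivalence relation
on $Occ(K)$ included in $\sim_c^K$. Each o-interpretation $\mu$ of $K$ determines
a compliant relation $\sim_\mu$:
\[
o\sim_\mu o' \quad\text{iff}\quad \var(o)=\var(o') \text{ and } \mu(o)=\mu(o').
\]
A compliant relation $\sim$ is \emph{consistent} if
${\sim}\subseteq{\sim_\mu}$ for some o-model $\mu$ of $K$, and
\emph{inconsistent} otherwise. This rephrases the condition
of~\cite{Salhi24} that
\[
\bigwedge\textsf{R}(K)\wedge
\bigwedge_{o\sim o'}(\textsf{R}(o)\leftrightarrow\textsf{R}(o'))
\]
be satisfiable, where $\textsf{R}$ gives each occurrence its own new variable.
Indeed, a satisfying assignment of these new variables is exactly an o-model of
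$K$ that is constant on each class of $\sim$.

\begin{definition}[MIR, MCR, C-MCR]
An \emph{MIR} of $K$ is an inclusion-minimal inconsistent compliant relation. An
\emph{MCR} of $K$ is an inclusion-maximal consistent compliant relation. A
\emph{C-MCR} of $K$ is the complement of an MCR in $\sim_c^K$.
\end{definition}

We write $\MIRs(K)$ and $\CMCRs(K)$ for the families of MIRs and of
C-MCRs.\footnote{The wording in~\cite{Salhi24} also allows a C-MCR to contain
pairs outside $\sim_c^K$. This only adds supersets of members of the family, and
so does not change its hitting sets.} A \emph{hitting set} of either family is a
subset of $\sim_c^K$ that meets all of its members. It is \emph{minimal} if none
of its proper subsets is a hitting set.

\section{The Duality between MIRs and MCRs}

The duality is expressed by means of the following notions.

\begin{definition}[$H$-Maximality, $H$-Minimality]
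Let $H\subseteq{\sim_c^K}$. A compliant relation is \emph{$H$-maximal} if it is
maximal among the compliant relations disjoint from $H$. It is
\emph{$H$-minimal} if it is minimal among those that include $H$.
\end{definition}

Theorem~3 of~\cite{Salhi24} makes two claims about every PB $K$ and every
compliant relation $\sim$:
\begin{description}
\item[(D1)] $\sim$ is an MCR iff it is $H$-maximal for some minimal hitting set
$H$ of $\MIRs(K)$;
\item[(D2)] $\sim$ is an MIR iff it is $H$-minimal for some minimal hitting set
$H$ of $\CMCRs(K)$.
\end{description}
The next example refutes the ``if'' direction of both.

\begin{example}
\label{ex:counter}
Let $K=\{p,\ \neg p,\ q,\ \neg q\vee p\}$, with occurrences $p_1,p_2,p_3$ and
$q_1,q_2$ numbered from left to right. We describe a compliant relation by
listing its classes of size at least two. The o-models of $K$ are given by
$\mu(p_1)=\mu(q_1)=1$, $\mu(p_2)=0$ and $\mu(q_2)\leq\mu(p_3)$. There are three
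of them, and their relations $\sim_\mu$ are
\[
A=\langle p_1p_3,\ q_1q_2\rangle,\qquad
B=\langle p_2p_3\rangle,\qquad
C=\langle p_1p_3\rangle.
\]
Hence the MCRs are $A$ and $B$. A compliant relation is included in neither of
these iff it relates $p_1$ to $p_2$ or equals $\langle p_2p_3,\ q_1q_2\rangle$.
Hence the MIRs are $\langle p_1p_2\rangle$ and
$\langle p_2p_3,\ q_1q_2\rangle$.

\emph{Failure of} (D1). Let $H=\{(p_1,p_2),(q_1,q_2)\}$. Its first pair lies
only in the first MIR and its second pair only in the second, so $H$ is a
minimal hitting set of $\MIRs(K)$. The relation $C$ is disjoint from $H$, and
any larger compliant relation merges the two classes of $p$ or the two classes
of $q$, thereby meeting $H$. Thus $C$ is $H$-maximal. It is not an MCR, since
$C\subsetneq A$.

\emph{Failure of} (D2). Let $H'=\{(p_1,p_3),(p_2,p_3)\}$. Its first pair lies
only in the complement of $B$ and its second pair only in the complement of $A$,
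so $H'$ is a minimal hitting set of $\CMCRs(K)$. By transitivity,
$\langle p_1p_2p_3\rangle$ is $H'$-minimal. It is not an MIR, since it properly
includes $\langle p_1p_2\rangle$.
\end{example}

The example works equally well with unordered pairs. It also locates the gap in
the proof in~\cite{Salhi24}, which assumes that an $H$-maximal relation with a
consistent proper extension has a proper extension disjoint from $H$. Here $A$
is consistent although it meets $H$: it avoids a \emph{different} minimal
hitting set. This suggests the following correction.

\begin{theorem}
\label{th:dual}
Let $K$ be a PB and $\sim$ a compliant relation.
\begin{enumerate}
\item $\sim$ is an MCR iff it is disjoint from some minimal hitting set $H$ of
$\MIRs(K)$, and is $H$-maximal for every such $H$.
\item $\sim$ is an MIR iff it includes some minimal hitting set $H$ of
$\CMCRs(K)$, and is $H$-minimal for every such $H$.
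\end{enumerate}
In particular, the ``only if'' directions of \textup{(D1)} and \textup{(D2)}
hold.
\end{theorem}
\begin{proof}
All sets involved are finite, and consistency passes to smaller compliant
relations.

\emph{Property 1.} A compliant relation is consistent iff it includes no MIR,
iff its complement hits $\MIRs(K)$, iff it is disjoint from some minimal hitting
set of $\MIRs(K)$. So the first condition says that $\sim$ is consistent. Since
a set disjoint from an extension of $\sim$ is also disjoint from $\sim$, the
second condition says that no larger compliant relation is consistent.

\emph{Property 2.} A compliant relation is inconsistent iff it is included in no
MCR, iff it hits $\CMCRs(K)$, iff it includes some minimal hitting set of
$\CMCRs(K)$. So the first condition says that $\sim$ is inconsistent. Since a
subset of a subrelation of $\sim$ is also a subset of $\sim$, the second
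condition says that no smaller compliant relation is inconsistent. \qed
\end{proof}

The passage to complements in this proof is the classical
one~\cite{Reiter87,BaileyS05}, and Salhi uses it in his proof of the ``only if''
direction of (D1). The closest result to Property~2 is due to Defrain and
Nourine~\cite[Lemmas~4.1 and~4.3]{DefrainN20}, for arbitrary lattices of closed
sets. They show that every minimal element sought is the closure of a minimal
hitting set, and they discard the closures that are not minimal.
Example~\ref{ex:counter} shows that this last step is still needed for the
relations arising from a PB.

\section{MCR-based Inference and $LP_m$}

We start by recalling the two inference relations to be compared.

Let $K$ be a PB, $\phi$ a formula and $\sim$ an MCR of $K$. A renaming
$\rho_\sim$ gives distinct names to the classes of $\sim$. A class equal to
$Occ(p,K)$ is named $p$, and any other class is named by a new variable, outside
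$\var(K)\cup\var(\phi)$.\footnote{That these names are new is implicit
in~\cite{Salhi24}, where the choice of renaming is taken to be immaterial.} We
write $\rho_\sim(o)$ for the name of the class of $o$, and $\rho_\sim(K)$ for
the PB in which each occurrence $o$ has become $\rho_\sim(o)$. A
\emph{$\sim$-version} of $\phi$ is obtained by choosing an occurrence
$o_p\in Occ(p,K)$ for each $p\in\var(K)\cap\var(\phi)$, and simultaneously
substituting $\rho_\sim(o_p)$ for $p$ in $\phi$. The first inference relation
of~\cite{Salhi24}, written here $\Vdash_1$, is defined as follows:
$K\Vdash_1\phi$ iff, for every MCR $\sim$ of $K$, we have
$\rho_\sim(K)\vdash\phi'$ for some $\sim$-version $\phi'$ of $\phi$.

An \emph{$LP_m$ interpretation} $\lambda$ maps each variable to a nonempty
subset of $\{0,1\}$, and extends to formulas by
\begin{align*}
\lambda(\neg\psi)&=\{1-v : v\in\lambda(\psi)\},\\
\lambda(\psi\wedge\chi)&=\{v\times v' : v\in\lambda(\psi),\ v'\in\lambda(\chi)\}.
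\end{align*}
It is an \emph{$LP_m$ model} of $\phi$ if $1\in\lambda(\phi)$, and of $K$ if it
is one of each member of $K$ (equivalently, of $\bigwedge K$). Let
$\lambda!=\{p:\lambda(p)=\{0,1\}\}$. An $LP_m$ model $\lambda$ of $K$ is
\emph{minimal} if $K$ has no $LP_m$ model $\lambda'$ with
$\lambda'!\subsetneq\lambda!$. Finally, $K\vdash_{LP_m}\phi$ means that every
minimal $LP_m$ model of $K$ is an $LP_m$ model of $\phi$.

\begin{definition}[Selection]
An o-interpretation $\mu$ of $X$ is a \emph{selection} from $\lambda$ if
$\mu(o)\in\lambda(\var(o))$ for every $o\in Occ(X)$.
\end{definition}

The next proposition is the only induction that we need. It expresses the
reading of Priest's truth values in terms of ambiguity, due to
Lewis~\cite{Lewis82}, in which different occurrences may be disambiguated
differently. It is also the familiar way of evaluating a term in a power algebra
(see~\cite{Priest14,Humberstone14} for this view of the semantics).

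\begin{proposition}
\label{prop:sel}
For every formula $\phi$ and every $LP_m$ interpretation $\lambda$,
\[
\lambda(\phi)=\{\mu(\phi):\mu \text{ is a selection from $\lambda$ on } Occ(\phi)\}.
\]
Hence $\lambda$ is an $LP_m$ model of a formula or PB $X$ iff some o-model of
$X$ is a selection from $\lambda$.
\end{proposition}
\begin{proof}
The two sides agree on variables. The right-hand side also obeys the two
equations that define $\lambda$, because a selection for $\neg\psi$ is a
selection for $\psi$, and a selection for $\psi\wedge\chi$ is an arbitrary pair
of selections, one for each conjunct. For a PB, apply the identity to each
member. \qed
\end{proof}

When $\lambda$ is minimal, any such o-model provides an MCR. This takes the
place of the polarity-based construction in~\cite[Proposition~10]{Salhi24}.

\begin{proposition}
\label{prop:mcr}
If an o-model $\mu$ of $K$ is a selection from a minimal $LP_m$ model $\lambda$
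of $K$, then $\sim_\mu$ is an MCR of $K$.
\end{proposition}
\begin{proof}
The relation $\sim_\mu$ is consistent. If it is not maximal, then
${\sim_\mu}\subsetneq{\sim_\nu}$ for some o-model $\nu$ of $K$. Put
$\lambda'(p)=\{\nu(o):o\in Occ(p,K)\}$ for $p\in\var(K)$, and
$\lambda'(p)=\{0\}$ otherwise. By Proposition~\ref{prop:sel}, $\lambda'$ is an
$LP_m$ model of $K$. Whenever $\nu$ takes both values on the occurrences of a
variable, so does $\mu$. Hence $\lambda'!\subseteq\lambda!$.

Now take occurrences $o,o'$ of some variable $p$ with $\nu(o)=\nu(o')$ and
$\mu(o)\neq\mu(o')$. Then $p\in\lambda!$. Every occurrence of $p$ is
$\sim_\mu$-related to $o$ or to $o'$, so $\nu$ is constant on $Occ(p,K)$ and
$p\notin\lambda'!$. This contradicts the minimality of $\lambda$. \qed
\end{proof}

We can now prove Theorem~4 of~\cite{Salhi24}.

\begin{theorem}
\label{th:lpm}
Let $K$ be a PB and $\phi$ a formula. Then $K\Vdash_1\phi$ implies
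$K\vdash_{LP_m}\phi$.
\end{theorem}
\begin{proof}
Let $\lambda$ be a minimal $LP_m$ model of $K$. By Proposition~\ref{prop:sel},
some o-model $\mu$ of $K$ is a selection from $\lambda$, and by
Proposition~\ref{prop:mcr}, $\sim_\mu$ is an MCR. Let $\rho$ be its renaming. By
hypothesis, $\rho(K)\vdash\phi'$ for some $\sim_\mu$-version $\phi'$ of $\phi$.

As $\mu$ is constant on each class, there is a Boolean interpretation $\omega$
with $\omega(\rho(o))=\mu(o)$ for all $o\in Occ(K)$, and
$\omega(r)\in\lambda(r)$ for all $r\in\var(\phi)\setminus\var(K)$. Then
$\omega$ satisfies $\rho(K)$, and so $\omega\models\phi'$. Give each occurrence
in $\phi$ the value that $\omega$ gives to the variable at the same position in
$\phi'$. The result is an o-model of $\phi$. It is a selection from $\lambda$,
since an occurrence of $p\in\var(K)$ receives $\mu(o_p)\in\lambda(p)$ and an
occurrence of any other variable $r$ receives $\omega(r)\in\lambda(r)$. By
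Proposition~\ref{prop:sel}, $1\in\lambda(\phi)$. \qed
\end{proof}

\section{Occurrence-based Semantics and $LP_m$}

In~\cite{Salhi24}, an o-model $\mu$ of $K$ is called \emph{a-minimal} if the set
${\sim_c^K}\setminus{\sim_\mu}$ is inclusion-minimal over the o-models of $K$.
By our description of consistency, this says precisely that $\sim_\mu$ is an
MCR. A Boolean interpretation $\omega$ is \emph{compatible} with $\mu$ if
$\omega(p)\in\{\mu(o):o\in Occ(p,K)\}$ for every $p\in\var(K)$. The relation
$K\Vdash_{a1}\phi$ holds iff, for every a-minimal o-model $\mu$ of $K$, some
model of $\phi$ is compatible with $\mu$.

Theorem~5 of~\cite{Salhi24} states that $\Vdash_{a1}$ is included in
$\vdash_{LP_m}$. An assumption is missing, since compatibility puts no
constraint on the variables outside $K$.

\begin{example}
Let $K=\{p\}$. An interpretation making both $p$ and $q$ true is compatible with
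the only o-model of $K$, so $K\Vdash_{a1}q$. However, $K\nvdash_{LP_m}q$, as
witnessed by the minimal model that maps $p$ to $\{1\}$ and all other variables
to $\{0\}$.
\end{example}

\begin{theorem}
\label{th:occ}
Let $K$ be a PB and $\phi$ a formula with $\var(\phi)\subseteq\var(K)$. Then
$K\Vdash_{a1}\phi$ implies $K\vdash_{LP_m}\phi$.
\end{theorem}
\begin{proof}
Let $\lambda$ be a minimal $LP_m$ model of $K$. By Propositions~\ref{prop:sel}
and~\ref{prop:mcr}, some a-minimal o-model $\mu$ of $K$ is a selection from
$\lambda$. Let $\omega$ be a model of $\phi$ compatible with $\mu$. Then
$\omega(p)\in\lambda(p)$ for all $p\in\var(\phi)$, so
$o\mapsto\omega(\var(o))$ is an o-model of $\phi$ and a selection from
$\lambda$. By Proposition~\ref{prop:sel}, $1\in\lambda(\phi)$. \qed
\end{proof}

\section{Conclusion and Perspectives}

The duality between MIRs and MCRs fails when a single minimal hitting set is
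accepted as a witness, and becomes exact when all the relevant ones are taken
into account. The inclusion of $\Vdash_1$ in $LP_m$ holds as originally stated,
and follows from viewing an $LP_m$ interpretation through its selections. The
same view gives the inclusion of $\Vdash_{a1}$ for conclusions over the
variables of the base.

A procedure that enumerates MIRs or MCRs through (D1) or (D2) must filter its
output. It would be useful to know how many spurious relations it can produce,
and to characterize the bases for which it produces none.

\end{document}
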